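\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\sm}{\setminus}
\newcommand{\eset}{\emptyset}
\newcommand{\seq}{\subseteq}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\ve}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}

\DeclareMathOperator{\VCD}{VCD}
\DeclareMathOperator{\SMN}{SMN}
\DeclareMathOperator{\RTN}{RTN}
\DeclareMathOperator{\NCTD}{NCTD}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dom}{dom}

\title{A Nearly Linear VC Bound for Teaching \\
under Random Additions with Known Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

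\begin{document}

\maketitle

\begin{abstract}
A saturating matching teaches a finite concept class of VC-dimension $d$
with at most $d$ examples per concept, provided that the learner sees
nothing else. If an adversary may add correctly labeled examples, the
worst-case cost is now known to be $\Theta(d^2)$. We study random additions:
each instance is added independently, with a probability that may depend
on the instance and is known to teacher and learner. The learner is not
told which examples came from the teacher and has to identify the target
exactly. We prove that, for each fixed error probability, $O(d\log^* d)$
examples suffice, whatever the probabilities and the size of the domain.
If the expected fraction of added instances is below a threshold that
depends only on $d$ and the error probability, then $d+1$ examples suffice,
which is optimal up to one example. For the powerset under uniform
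additions, we determine the asymptotic cost. It ranges from the saturating
matching number to the no-clash teaching dimension.
\end{abstract}

\section{Introduction} \label{sec:introduction}

A teacher knows a target concept $c$ from a finite class $C$ and selects
a few labeled examples from which a learner should recover $c$. If the
learner receives these examples and no others, it suffices that distinct
concepts get distinct samples. Simon and Telle~\cite{ST2025} compare the
cost parameters of this matching problem and of its greedy and antichain
variants. All of these parameters are bounded by the VC-dimension $d$ of $C$.

Goldman and Mathias~\cite{GM1996} require in addition that the learner
keeps its answer when further correctly labeled examples are supplied.
The optimal cost under this requirement is the no-clash teaching
dimension~\cite{KSZ2019}. It is $O(d^2)$ by a theorem of Hu
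et al.~\cite{HWLW2017}, and a linear bound had been hoped for.
Hanneke and Shaeiri~\cite{HS2026} have recently constructed classes for
which it is $\Omega(d^2)$. Benevides et al.~\cite{BCIM2026} announced the
same bound with a machine-checked proof, and Chen, Liang and
Wang~\cite{CLW2026} obtained it for recursive teaching. Thus the VC bounds
of~\cite{ST2025} do not survive adversarial additions.

We show that they very nearly survive random additions. In our model, the
teacher's sample is merged with a random sample that contains each instance
independently with a known probability. The teacher does not see the random
sample, and the learner sees only the union. For each fixed error probability,
we find a deterministic teacher with $O(d\log^* d)$ examples and a deterministic
learner that work for every target. When the additions are sufficiently
sparse, the bound improves to $O(d)$ and eventually to $d+1$.
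Theorem~\ref{th:main} gives the precise conditions. To our knowledge, the best
general bounds available for this task were those that hold against an adversary:
$O(d^2)$, and $O(d\log(1+\mathrm{Ldim}(C)/d))$ in terms of the Littlestone
dimension~\cite[Theorem~58]{HS2026}. Randomness of a different kind, namely
errors in the learner's deductions, is studied in~\cite{THH2026}.

Two obvious strategies fail. The teacher might encode the name of $c$ in
the choice of the instances. But if half of the domain shows up anyway, a
chosen instance conveys about one bit, while $\log|C|$ is not bounded in terms
of $d$. The teacher might instead rely on the random examples. But these can
leave arbitrarily many candidates, as the class of singletons shows.
Our teacher supplies $d$ examples on which $c$ differs from an \emph{anchor},
a coarse approximation of $c$ that the learner can reconstruct from the
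random examples. For constant rates and error probability, this leaves
$2^{O(d\log d)}$ candidates. Each further round, with a finer anchor and
$d$ more examples, adds one logarithm to the factor $\log d$. A short
checksum selects the target among the last candidates.

We build on several known ideas. The anchors come from the one-inclusion
predictor~\cite{HLW1994}, applied to a random set of instances as in
Haussler's packing argument~\cite{H1995}. The examples are found by
shifting~\cite{A1983,F1983}, and they are decoded like the fingerprints of
Kleitman and Winston~\cite{KW1982}. The checksum plays the role of random
binning in~\cite{SW1973}. Further credits are given where they are due.

\section{Preliminaries} \label{sec:preliminaries}

Throughout, $X$ is a set of $n$ instances and $C$ is a nonempty class of
functions $X \to \{0,1\}$. For $A \seq X$, we write $c|_A$ for the labeled
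sample $\{(x,c(x)) : x \in A\}$. The set of instances in a sample $S$
is $\dom(S)$, and $S|_A$ is the part of $S$ with instances in $A$. The set of
instances on which two functions $c$ and $g$ differ is $c \sd g$.
Logarithms are binary.

For $p \in [0,1]^X$, the notation $E \sim p$ means that $E$ contains each
$x \in X$ independently with probability $p_x$. A number in place of $p$
stands for a constant vector. When $E \sim p$ describes the additions, we
call $p$ the \emph{noise vector} and $\rho = \frac1n\sum_x p_x$ its
\emph{density}. For example, a Poisson number of draws, with mean $N$, from
an arbitrary distribution $\mu$ on $X$ yields $p_x = 1-e^{-N\mu(x)}$ and
$\rho \le N/n$.

A \emph{teacher} assigns a set $T(c) \seq X$ to each $c \in C$. Its
\emph{cost} is $\max_c |T(c)|$. A \emph{learner} maps labeled samples to
functions $X \to \{0,1\}$. Both are deterministic. We consider four parameters.
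\begin{description}
\item[VCD:]
The \emph{VC-dimension} $\VCD(C)$ is the largest size of a set of instances
on which $C$ realizes all labelings.
\item[SMN:]
The \emph{saturating matching number} $\SMN(C)$ is the least cost of a teacher
for which the samples $c|_{T(c)}$ are pairwise distinct~\cite{ST2023,ST2025}.
\item[NCTD:]
The \emph{no-clash teaching dimension} $\NCTD(C)$ is the least cost of a teacher
for which any two distinct concepts $c,c'$ differ somewhere on
$T(c) \cup T(c')$~\cite{KSZ2019}.
\item[RTN:]
A teacher $T$ and a learner $L$ are \emph{$(p,\delta)$-robust} if
\[
\forall c \in C: \Pr_{E \sim p}\bigl[L(c|_{T(c) \cup E}) = c\bigr] \ge 1-\delta
\enspace .
\]
The \emph{robust teaching number} $\RTN_{p,\delta}(C)$ is the least cost of
a teacher in such a pair. The pair may depend on $p$ and $\delta$.
We always assume $0 < \delta \le 1/2$.
\end{description}

From now on, $d \ge 1$ is an integer with $\VCD(C) \le d$. Its iterated
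logarithms are
\[
\ell_0 = d \quad\mbox{and}\quad
\ell_j = \max\{2,\lceil \log \ell_{j-1} \rceil\} \enspace .
\]
We write $\log^* d$ for the least $j \ge 1$ with $\ell_j = 2$. This agrees
with the usual definition up to an additive constant. Our main result reads
as follows.

\begin{theorem} \label{th:main}
Let $C$ be a finite class of VC-dimension at most $d$, and let $p$ be a noise
vector of density $\rho$. The following bounds hold with absolute constants.
\begin{enumerate}
\item
Without any condition on $p$,
\[
\RTN_{p,\delta}(C) = O\Bigl(\frac{d}{\delta}\Bigl(\log^* d + \log\frac1\delta\Bigr)\Bigr)
\quad\mbox{and}\quad
\RTN_{p,\delta}(C) = O\Bigl(d\log\frac{d}{\delta}\Bigr) \enspace .
\]
\item
If $j \ge 1$ and $\rho \le 1/(2\ell_j)$, then
$\RTN_{p,\delta}(C) = O(d(j+\log(1/\delta)))$.
\item
If $\rho \le (\delta/d)^{33d}$, then $\RTN_{p,\delta}(C) \le d+1$.
\end{enumerate}
\end{theorem}

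For $k \ge d$, a set of size at most $k$ has at most $(ek/d)^d$ subsets of
size at most $d$. Besides this estimate and standard tail bounds, we need two
known facts about VC classes.

\begin{fact}[\cite{A1983,F1983}] \label{fact:shifting}
For each $g : X \to \{0,1\}$, there is an injective mapping $c \mapsto D_g(c)$
on $C$ such that $D_g(c) \seq c \sd g$ and $|D_g(c)| \le d$.
\end{fact}

Indeed, apply down-shifting to the sets $c \sd g$. Every set is replaced by
a subset, the sets remain distinct, and the VC-dimension does not grow.
The final family is closed under subsets, so its members have size at most $d$.
In particular, $\SMN(C) \le d$, and $|C| \le (ek/d)^d$ for $k \ge \max\{n,d\}$.

\begin{fact}[\cite{HLW1994,H1995}] \label{fact:prediction}
One can assign to each labeled sample $S$ a function $h[S] : X \to \{0,1\}$,
consistent with $S$, such that the following holds. For all $c \in C$ and
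$A \seq X$, at most $d$ instances $x \in A$ satisfy
$h[c|_{A \sm \{x\}}](x) \neq c(x)$.
\end{fact}

If $A \sim a$, then $A \sm \{x\}$ is independent of the event $x \in A$.
Taking expectations, we obtain
\begin{equation} \label{eq:prediction}
\sum_{x} a_x \Pr\bigl[h[c|_{A}](x) \neq c(x)\bigr] \le
\sum_{x} a_x \Pr\bigl[h[c|_{A \sm \{x\}}](x) \neq c(x)\bigr] \le d \enspace .
\end{equation}

Section~\ref{sec:first-look} relates RTN to the other three parameters.
Section~\ref{sec:tests} turns randomized constructions into deterministic
teachers. Part~3 of Theorem~\ref{th:main} is proved in Section~\ref{sec:sparse}.
Section~\ref{sec:lists} contains the central construction, from which Parts~1
and~2 are derived in Section~\ref{sec:general}. The powerset is treated in
Section~\ref{sec:powerset}, and Section~\ref{sec:final-look} summarizes
the results.

\section{A First Look at the Robust Teaching Number} \label{sec:first-look}

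We begin with four observations that delimit what can be proved.
\begin{enumerate}
\item $\RTN_{0,\delta}(C) = \SMN(C)$. \\
{\bf Reason:}
Without additions, a successful learner exists iff the teacher's samples
are pairwise distinct.

\item $\RTN_{p,\delta}(C) \le \NCTD(C)$, and a single pair achieves this
for all $p$ and $\delta$. \\
{\bf Reason:}
Given a no-clash teacher and a sample $S$, at most one concept $c$ is
consistent with $S$ and has $T(c) \seq \dom(S)$. The learner returns it.

\item A pair that is $(p,\delta)$-robust for all $p$ has cost at least
$\NCTD(C)$. The same holds for a pair that is $(1/2,\delta)$-robust with
$\delta < 2^{-n}$. \\
{\bf Reason:}
In either case, the learner must return $c$ on $c|_A$ for every
$A \supseteq T(c)$. (In the first case, let $p$ be the indicator vector
of $A$.) Now take $A = T(c) \cup T(c')$.

\item Let $0 < p < 1-\delta$ be a number, and let $C$ consist of all concepts
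with exactly $d$ positive instances. For all sufficiently large $n$, we have
$\RTN_{p,\delta}(C) \ge d = \VCD(C)$. \\
{\bf Reason:}
Suppose that the cost is less than $d$. Then each $T(c)$ omits a positive
instance. Hence, with probability at least $1-p-\delta$, the learner
identifies $c$ from a sample with fewer than $d$ positive examples.
Each set $A$ carries $O(n^{d-1})$ such samples, and
$\Pr[T(c) \cup E = A] \le p^{-d}\Pr[E = A]$. Summation over all concepts gives
$(1-p-\delta)\binom{n}{d} \le p^{-d} \cdot O(n^{d-1})$, which is false for
large $n$.
\end{enumerate}

By the third observation and the lower bound of~\cite{HS2026}, a subquadratic
bound requires some knowledge of $p$ and some dependence on $\delta$.
By the fourth, Part~3 of Theorem~\ref{th:main} is optimal up to one example.

\section{From Random Tests to a Deterministic Teacher} \label{sec:tests}

Our constructions use a random seed, and a given seed may be bad for some
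of the concepts. Different concepts will therefore use different seeds.
The teacher cannot afford to name the seed, so the learner will run a separate
test for each concept and choose among the accepting concepts by a fixed order.

\begin{lemma} \label{lem:tests}
Suppose that each $c \in C$ is equipped with a random pair $(T_c,\cA_c)$,
where $T_c \seq X$ has size at most $m$ and $\cA_c$ is a set of labeled samples,
said to be \emph{accepted by $c$}. Let $E \sim p$ be independent of these pairs,
and assume the following.
\begin{description}
\item[Completeness:]
$\Pr[c|_{T_c \cup E} \in \cA_c] \ge 1-\delta/4$ for each $c \in C$.
\item[Soundness:]
$\sum_{c \in C}\Pr[S \in \cA_c] \le \delta^2/64$ for each labeled sample $S$.
\end{description}
Then $\RTN_{p,\delta}(C) \le m$.
\end{lemma}

The underlying selection problem is a weighted relative of the acyclic systems
of representatives in~\cite{ABK2008}. The induction in Claim~2 follows
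proofs of the Lov\'asz local lemma and Rosenfeld's counting
method~\cite{SS2005,R2020}.

\begin{proof}
By Markov's inequality, with probability at least $1/2$ the pair of $c$ satisfies
\begin{equation} \label{eq:good-pair}
\Pr_E[c|_{T_c \cup E} \notin \cA_c] \le \delta/2 \enspace .
\end{equation}
Condition the law of each pair on this event. Soundness then holds with
$\delta^2/32$. Draw the pairs independently for different concepts, and define
a nonnegative matrix $W$ by $W(c,c) = 0$ and
\[
W(c,c') = \frac{2}{\delta} \cdot \Pr_E[c|_{T_c \cup E} \in \cA_{c'}]
\quad\mbox{for } c \neq c' \enspace .
\]
Its entries are at most $2/\delta$. By soundness, for every value of the pair of $c$,
\begin{equation} \label{eq:rows}
\sum_{c' \neq c}\Ex\bigl[W(c,c') \mid T_c,\cA_c\bigr] \le \delta/16 \enspace .
\end{equation}

For $B \seq C$, let $W_B$ be the corresponding principal submatrix. Call $B$
\emph{tame} if $W_B$ has spectral radius less than $1$ or $B$ is empty.
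Subsets of tame sets are tame because $W$ is nonnegative. Set
$F(B) = \det(I-W_B) > 0$ if $B$ is tame, with $F(\eset) = 1$, and $F(B) = 0$
otherwise. For a simple directed cycle $\Gamma$, let $W(\Gamma)$ be the product
of the entries along its arcs.
\begin{description}
\item[Claim 1:]
For $c \in B$, with $\Gamma$ ranging over the cycles in $B$ through $c$,
\[
F(B) \ge F(B \sm \{c\}) - \sum_\Gamma W(\Gamma) F(B \sm \Gamma) \enspace .
\]
\item[Proof of Claim 1:]
We may assume that the right-hand side is positive. Then $B' = B \sm \{c\}$
and all its subsets are tame, and the right-hand side equals $\det(I-W_B)$
by the Leibniz formula. It remains to show that $B$ is tame. Let $u$ and $v$
be the row and the column of $c$, restricted to $B'$. For $0 \le z \le 1$,
the Schur complement formula gives
\[
\det(I-zW_B) = \det(I-zW_{B'}) \cdot
\Bigl(1 - \sum_{i \ge 0} z^{i+2}\, u W_{B'}^i v\Bigr) \enspace .
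\]
The first factor is positive. The second is nonincreasing in $z$ and positive
at $z=1$. Hence $W_B$ has no real eigenvalue in $[1,\infty)$. By the
Perron--Frobenius theorem, $B$ is tame.
\item[Claim 2:]
$\Ex F(B) \ge \frac12 \Ex F(B \sm \{c\})$ for all $c \in B$.
\item[Proof of Claim 2:]
We use induction on $|B|$. Consider the cycles $\Gamma$ of length $k \ge 2$
through $c$. Bound the arc returning to $c$ by $2/\delta$, and apply~(\ref{eq:rows})
to the other arcs, from the last to the first. This shows that the expectations
$\Ex W(\Gamma)$ sum to at most $(2/\delta)(\delta/16)^{k-1}$. The variables
$W(\Gamma)$ and $F(B \sm \Gamma)$ are independent, and the induction hypothesis
gives $\Ex F(B \sm \Gamma) \le 2^{k-1}\Ex F(B \sm \{c\})$. Now Claim~2 follows
from Claim~1 and
\[
\frac{2}{\delta}\sum_{k \ge 2}\Bigl(\frac{\delta}{8}\Bigr)^{k-1} \le \frac12 \enspace .
\]
\end{description}
Thus $\Ex F(C) > 0$, and we can fix the pairs so that $C$ is tame. The spectral
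radius of a nonnegative matrix is at least its smallest row sum. Hence each
nonempty $W_B$ has a row with sum less than $1$. By removing such rows and their
columns one at a time, we obtain an order $\prec$ on $C$ with
$\sum_{c' \succ c}W(c,c') < 1$ for all $c$.

The teacher uses $T(c) = T_c$, and the learner returns the last concept that
accepts the sample. The target rejects with probability at most $\delta/2$
by~(\ref{eq:good-pair}). A later concept accepts with probability less than
$\delta/2$.
\end{proof}

Only the law of each single pair matters in Lemma~\ref{lem:tests}. When checking
soundness, we may therefore let all concepts use the same seed.

\section{Bounding RTN by VCD$+1$ for Sparse Noise} \label{sec:sparse}

The following proof shows the use of an anchor and a checksum in the simplest
case. The checksum is a single instance.

\begin{proof}[Proof of Theorem~\ref{th:main}, Part 3]
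Set
\[
\gamma = \frac{\delta}{16}\ ,\quad \theta = \frac{\gamma}{2d}\ ,\quad
\beta = \frac{\gamma\theta}{d}\ ,\quad k = \frac{4d^3}{\gamma^3}\ ,\quad
\sigma = \Bigl(\frac{\delta}{d}\Bigr)^{27d} \enspace .
\]
Then $ek/d \le 2^{16}d^2/\delta^3 \le (d/\delta)^{19}$ and
$\rho/\sigma \le (\delta/d)^6$. If $n < 4d/\sigma$, then
$\Pr[E \neq \eset] \le \rho n \le \delta$, and a saturating matching of cost
at most $d$ does the job. So let $n \ge 4d/\sigma$.

Draw $U \sim \beta p$, $W \sim \theta$ and a uniform instance $x_0$ independently.
The anchor of $c$ is $g = h[c|_U]$, and we set $T_c = D_g(c) \cup \{x_0\}$.
Given a sample $S$, label $U$ according to $h[S|_W]$, and let $\hat g$ be
the function that Fact~\ref{fact:prediction} assigns to this labeling.
The concept $c$ accepts $S$ if
\begin{itemize}
\item[(a)] $S$ contradicts $\hat g$ on at most $k$ instances, and these include
$D_{\hat g}(c)$;
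\item[(b)] $|S| \le \sigma n$ and $x_0 \in \dom(S)$.
\end{itemize}

For fixed $S$, $U$ and $W$, at most $(ek/d)^d$ concepts satisfy~(a), because
$D_{\hat g}$ is injective. Condition~(b) is independent of $U$ and $W$ and has
probability at most $\sigma$. Soundness follows from
$(ek/d)^d\sigma \le (\delta/d)^{8d} \le \delta^2/64$.

For completeness, fix $c$. Each of the following events has probability at
most $\gamma$.
\begin{enumerate}
\item
$W$ meets $T_c$. Indeed, $W$ is independent of $T_c$, and $(d+1)\theta \le \gamma$.
\item
$h[c|_{E \cap W}]$ differs from $c$ somewhere on $U$. Since $E \cap W \sim \theta p$,
the expected number of differences on $U$ is at most $\beta d/\theta = \gamma$
by~(\ref{eq:prediction}).
\item
$|E \cap (c \sd g)| > d/(\beta\gamma)$. By~(\ref{eq:prediction}) for $U$, the
expectation of this number is at most $d/\beta$.
\item
$|E| > \sigma n/2$. Markov's inequality gives the bound
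$2\rho/\sigma \le 2\delta^6 \le \gamma$.
\end{enumerate}
Suppose that none of them occurs, and let $S = c|_{T_c \cup E}$. The first two
items give $\hat g = g$. Then (a) holds because $d+1+d/(\beta\gamma) \le k$,
and (b) holds because $d+1 \le \sigma n/2$. Since $4\gamma = \delta/4$,
Lemma~\ref{lem:tests} applies with $m = d+1$.
\end{proof}

\section{Reducing the Class to a Short List} \label{sec:lists}

When the noise is not sparse, a checksum example is worth only a constant
number of bits. When each instance is absent with a small probability $q$,
it is worth only about $q$ bits. We therefore need a much shorter list of
candidates, whose logarithmic size also scales with $q$.

\begin{definition}
An \emph{$(m,\Lambda,\ve)$-list scheme} for $C$ and $p$ consists of a random
seed $\omega$, sets $T_\omega(c) \seq X$ of size at most $m$ for $c \in C$, and
lists $\cL_\omega(S) \seq C$ of size at most $\Lambda$ for all labeled
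samples $S$, such that
\[
\forall c \in C:
\Pr\bigl[c \in \cL_\omega(c|_{T_\omega(c) \cup E})\bigr] \ge 1-\ve \enspace ,
\]
where $E \sim p$ is independent of $\omega$.
\end{definition}

\begin{theorem} \label{th:lists}
Let $j \ge 1$ and $0 < \ve,\sigma < 1$, and set $q = 1-\sigma$. If $p_x \ge \sigma$
for all $x$, then there is a $(jd,\Lambda,\ve)$-list scheme for $C$ and $p$ with
\[
\log\Lambda \le 1 + \min\Bigl\{1,\frac{32q}{\ve}\Bigr\} \cdot
d\Bigl(\ell_j + 5j + 12 + 4\log\frac{1}{\ve\sigma}\Bigr) \enspace .
\]
\end{theorem}

The proof applies the next lemma $j$ times. Its decoding rule is unaffected
by additional examples.

\begin{lemma} \label{lem:groups}
Let $k \ge d$, and let $K \seq C$ satisfy $|c \sd g| \le k$ for all $c \in K$
and some function $g$. Then $K$ has a partition into \emph{groups}
$G_1,G_2,\ldots$ of size at most $(ek/d)^d$, with labeled samples
$F_1,F_2,\ldots$ of size at most $d$, called \emph{fingerprints}, such that
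the following holds. Each $c \in G_i$ is consistent with $F_i$ and, for every
$A \supseteq \dom(F_i)$, the first fingerprint contained in $c|_A$ is $F_i$.
\end{lemma}

\begin{proof}
Count the pairs $(c,c') \in K^2$ with $D_g(c) \seq c' \sd g$. Since $D_g$ is
injective, each $c'$ occurs in at most $(ek/d)^d$ pairs as the second component.
Hence some $c$ occurs in at most that many as the first component.
Let $F_1 = c|_{D_g(c)}$, and let $G_1$ consist of the members of $K$ that are
consistent with $F_1$. These are precisely the $c'$ with $D_g(c) \seq c' \sd g$,
so $1 \le |G_1| \le (ek/d)^d$. Continue with $K \sm G_1$. No member of a later
group is consistent with an earlier fingerprint.
\end{proof}

We fix one such partition, with its fingerprints, for each triple $(K,g,k)$.

\begin{proof}[Proof of Theorem~\ref{th:lists}]
Set $s = \sigma^2$, $\gamma = \ve/(8j)$ and $\kappa = \log(e/(\gamma^2 s))$.
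Starting from $\lambda_0 = d$, define for $i = 1,\ldots,j$
\[
\beta_i = \frac{\gamma s}{\lambda_{i-1}}\ ,\qquad
k_i = \frac{d}{\beta_i\gamma}\ ,\qquad
\lambda_i = \log\frac{ek_i}{d} = \log\lambda_{i-1} + \kappa \enspace ,
\]
and put $\beta_{j+1} = 1$. We have $1 \le \lambda_i \le \ell_i + 2\kappa$ for
$i \ge 1$. This is clear for $i=1$, and the induction step follows from
$\log(\ell_i+2\kappa) \le \log\ell_i + \log(2\kappa) \le \ell_{i+1} + \kappa$.
Since $2\kappa \le 4j + 11 + 4\log(1/(\ve\sigma))$, it suffices to achieve
$\log\Lambda = a+1$, where
\[
a = \min\{1,32q/\ve\} \cdot a_0 \quad\mbox{and}\quad a_0 = d(j+1+\lambda_j) \enspace .
\]

\paragraph{The seed.}
It consists of independent sets $U_1,\ldots,U_{j+1},W_1,\ldots,W_j$. Here
$U_i \sim \beta_i$, so that $U_{j+1} = X$. To draw $W_i$, put
$\eta_i = \beta_{i+1}(1-s)$, choose $r_i$ uniformly from
$\{0,1,\ldots,\lfloor s/\eta_i \rfloor\}$, and let $W_i \sim r_i\eta_i/s$.

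\paragraph{The teacher.}
For a target $c$, start with $V_0 = C$. In round $i = 1,\ldots,j$, form the
anchor $g_i = h[c|_{U_i}]$ and the subclass
\[
K_i = \{c' \in V_{i-1} : |c' \sd g_i| \le k_i\} \enspace .
\]
If $c \notin K_i$, declare $c$ \emph{lost} and stop. Otherwise apply
Lemma~\ref{lem:groups} to $(K_i,g_i,k_i)$, let $V_i$ be the group of $c$,
and put the instances of its fingerprint into $T = T_\omega(c)$. Thus
$|T| \le jd$ and $\log|V_i| \le d\lambda_i$. Moreover, $V_i$ can be computed from
$V_{i-1}$, $c|_{U_i}$ and any sample $c|_A$ with $A \supseteq T$.

\paragraph{The list.}
Given $\omega$ and a sample $S$, consider the following randomized guessing
procedure. It aborts whenever a step is impossible.
\begin{enumerate}
\item
Form $B \seq \dom(S)$ by keeping each $x$ independently with probability $s/p_x$.
\item
Guess the labels on $U_1$ according to $h[S|_B]$, and set $V_0 = C$.
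\item
For $i = 1,\ldots,j$, compute $V_i$ from $V_{i-1}$, the guessed labels on $U_i$
and $S$. Then guess the labels on $U_{i+1}$ as follows. On $U_{i+1} \cap B$,
copy them from $S$. On $U_{i+1} \sm B$, copy them from a uniformly chosen member
of $V_i$ among those that are consistent with $S|_{B \cap W_i}$.
\item
Output the guessed labeling of $U_{j+1} = X$.
\end{enumerate}
Let $\cL_\omega(S)$ consist of the concepts that are output with probability
at least $2^{-a-1}$. There are at most $2^{a+1}$ of them.

\paragraph{The analysis.}
Fix $c$. From now on, $V_i$ denotes the teacher's group. Let $A = T \cup E$
and $S = c|_A$. The set $B$ is correlated with the seed through $T$, so we
compare it with a clean set $E'$, obtained by keeping each $x \in E$
independently with probability $s/p_x$. Then $E' \sim s$, and $E'$ is
independent of $\omega$.

Let $\cG$ be the event that $c$ is never lost and that $h[c|_{E'}]$ agrees
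with $c$ on $U_1$. For $Y \seq X$, let $V_i(Y)$ be the set of members of $V_i$
that agree with $c$ on $Y$. Define
\[
J_i = \log\frac{|V_i(E' \cap W_i)|}{|V_i((E' \cap W_i) \cup (U_{i+1} \sm E'))|}
\quad\mbox{and}\quad
J = |T \sm E'| + \sum_{i=1}^{j}J_i \enspace ,
\]
with $J_i = 0$ if $c$ is lost in one of the first $i$ rounds. Both $\cG$ and $J$
are determined by $\omega$ and $E'$. If $\cG$ holds and Step~1 produces $B = E'$,
then the procedure outputs $c$ with probability at least $2^{-J_1-\cdots-J_j}$.
\begin{description}
\item[Claim 1:]
$\Ex J_i \le (\eta_i/s) \cdot d\lambda_i$.
\item[Proof of Claim 1:]
Condition on $U_1,\ldots,U_i$ such that $c$ is not yet lost. This fixes $V_i$.
For $0 \le \theta \le 1$, let $\varphi(\theta) = \Ex\log|V_i(Y)|$ with
$Y \sim \theta$. Since $c \in V_i$, we have $0 \le \varphi \le d\lambda_i$.
Given $r_i = r$, the set $E' \cap W_i$ has law $\sim r\eta_i$, and its union with
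the disjoint set $U_{i+1} \sm E'$ has law $\sim (r+1)\eta_i$. Hence $J_i$ has
conditional expectation $\varphi(r\eta_i) - \varphi((r+1)\eta_i)$. The sum of
these differences over $r$ telescopes, and $r$ takes more than $s/\eta_i$ values.
\item[Claim 2:]
With probability at least $1-\ve/2$, the event $\cG$ holds and $J \le a$.
\item[Proof of Claim 2:]
By~(\ref{eq:prediction}), $\Ex|c \sd g_i| \le d/\beta_i$, so $c$ is lost in
round $i$ with probability at most $\gamma$. Likewise, $h[c|_{E'}]$ errs on $U_1$
with probability at most $\beta_1 d/s = \gamma$. Thus $\cG$ fails with probability
at most $(j+1)\gamma \le \ve/4$. It remains to show $\Pr[J > a] \le \ve/4$.
For $i < j$, Claim~1 gives $\Ex J_i \le \gamma(1-s)d$.

Suppose first that $a = a_0$. We always have $|T \sm E'| \le jd$ and
$J_j \le d\lambda_j$. The sum $J_1+\cdots+J_{j-1}$ exceeds $d$ with probability
at most $j\gamma \le \ve/4$.

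Otherwise $32q < \ve$, so $s \ge 1/4$. Using $1-s \le 2q$ and Claim~1, we get
\[
\Ex J \le 2qjd + 2qj\gamma d + 8qd\lambda_j \le 8qa_0 = \ve a/4 \enspace ,
\]
and Markov's inequality applies.
\item[Claim 3:]
For each $Y \seq A$,
\[
\Pr[B = Y \mid \omega,A] \ge 2^{-|T \sm Y|}\Pr[E' = Y \mid \omega,A] \enspace .
\]
\item[Proof of Claim 3:]
Given $\omega$ and $A$, both laws are product laws, and they agree outside
of $T$. An instance $x \in T$ lies in $B$ with probability $s/p_x$. It lies in $E'$
with probability $s$, because $A$ reveals nothing about $E \cap T$. Now note that
$s/p_x \ge s$ and $1-s/p_x \ge 1-\sigma \ge (1-s)/2$.
\end{description}
By Claim~2 and Markov's inequality, with probability at least $1-\ve$ the pair
$(\omega,A)$ satisfies $\Pr[\cG \mbox{ and } J \le a \mid \omega,A] \ge 1/2$.
For such a pair, Claim~3 shows that the procedure outputs $c$ with probability
at least
\[
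\Ex\bigl[\mathbf{1}_{\cG} \cdot 2^{-J} \mid \omega,A\bigr] \ge 2^{-a-1} \enspace .
\]
This means that $c \in \cL_\omega(S)$.
\end{proof}

\section{Bounding RTN for Arbitrary Noise} \label{sec:general}

We now add a checksum, placed on the instances that are least likely to appear
by chance. Number the instances so that $p_1 \le \cdots \le p_n$.
Fix $j \ge 1$ and set
\[
b = d\Bigl(j + \log\frac1\delta\Bigr) \quad\mbox{and}\quad t = \lceil 125b \rceil
\enspace .
\]
Note that $b \ge (j+1)d \ge 2d$ and $t \le 126b$. The first lemma covers the case
in which many instances are unlikely.

\begin{lemma} \label{lem:light}
Let $z \le n$ be the largest index with $zp_z \le 12t$, and let $r = z/(12t)$.
Suppose that $r \ge 2$, and that $r \ge \ell_j$ or $z \ge n/2$. Then
$\RTN_{p,\delta}(C) \le 3t$.
\end{lemma}

\begin{proof}
Let $Z$ consist of the first $z$ instances, and let $Q$ contain each of them
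independently with probability $t/z$. Then $E \cup Q \sim p'$ for a noise
vector $p'$. All entries of $p'$ are at least $t/z = 1/(12r)$, since the
instances outside of $Z$ have $p_x > 12t/(z+1)$.

We claim that there is a $(b,\Lambda,\delta/48)$-list scheme for $C$ and $p'$ with
\begin{equation} \label{eq:light-list}
\log\Lambda \le 5d\log r + 33b \enspace .
\end{equation}
If $r \ge \ell_j$, then $\ell_{j+1} \le 1+\log r$. Theorem~\ref{th:lists}, with
$j+1$ rounds and $\sigma = 1/(12r)$, gives
$\log\Lambda \le 5d\log r + d(5j+4\log(1/\delta)+56)$, which
implies~(\ref{eq:light-list}). If $z \ge n/2$, then $n \le 24tr$. We use no
examples and take all of $C$ as the list, since
\[
\log|C| \le d\log(24etr/d) \le d\log r + 14d + d\log(b/d) \le d\log r + 8b \enspace .
\]

The binomial variable $|Q|$ has the integer mean $t$, which is therefore also
its median~\cite{KB1980}. By Chebyshev's inequality, $\Pr[|Q| > 2t] \le 1/t$.
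Hence the event $t \le |Q| \le 2t$ has probability at least $1/6$. From now on,
condition $Q$ on this event. Set $T_c = T_\omega(c) \cup Q$, which has size at
most $3t$. The concept $c$ accepts $S$ if
\[
c \in \cL_\omega(S)\ ,\quad Q \seq \dom(S) \quad\mbox{and}\quad
|\dom(S) \cap Z| \le 18t \enspace .
\]

For the sample $c|_{T_c \cup E}$, the first condition fails with probability at
most $6 \cdot \delta/48 = \delta/8$, and the second always holds. The third fails
only if $|E \cap Z| > 15t$. Since $\Ex|E \cap Z| \le 12t$, the Chernoff bound limits
this probability to $e^{-t/4} \le \delta/8$. This proves completeness.

Now fix a sample $S$ that meets the third condition. Given its size, $Q$ is a
uniform subset of $Z$. So the second condition, which is independent of $\omega$,
has probability at most $(18t/z)^t = (3/(2r))^t \le r^{-t/3}$. Soundness follows from
\[
\log\frac{64\Lambda}{\delta^2} \le 5d\log r + 38b \le 41b\log r \le \frac{t}{3}\log r
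\enspace .
\]
Lemma~\ref{lem:tests} completes the proof.
\end{proof}

If almost all instances are likely, the checksum is read from the few instances
that are absent. This is where the factor $q$ in Theorem~\ref{th:lists} is needed.

\begin{lemma} \label{lem:heavy}
Let $j = \log^* d$. If fewer than $24t$ instances have $p_x \le 1/2$, then
$\RTN_{p,\delta}(C) = O(b/\delta)$.
\end{lemma}

\begin{proof}
Let $z = \lceil 48000\,b/\delta \rceil \ge 24t$. If $n \le z$, the teacher supplies
the whole domain. Otherwise let $Z$ consist of the first $z$ instances, let
$X' = X \sm Z$, and set $q = 1-p_{z+1} < 1/2$. Then $1-p_x \ge q$ on $Z$ and
$1-p_x \le q$ on $X'$.

Suppose first that $q \le \delta/(2d)$. The teacher supplies $Z$ and the learner
returns $h[S]$. The set $A = Z \cup E$ contains each instance independently with
probability at least $1/2$. By~(\ref{eq:prediction}), the error probability is at most
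\[
\sum_{x \in X'}(1-p_x)\Pr\bigl[h[c|_{A \sm \{x\}}](x) \neq c(x)\bigr]
\le 2qd \le \delta \enspace .
\]

Now let $q > \delta/(2d)$, and set $v = qb/\delta$. Then $v \ge 1$ and
$2v \ge \log(1/\delta)$. Apply Theorem~\ref{th:lists} to the restriction of $C$
to $X'$, with $\sigma = 1-q$ and $\ve = \delta/8$. Since $\ell_j = 2$, we obtain
\[
\log\Lambda \le 1 + \frac{256q}{\delta} \cdot d\Bigl(30+5j+4\log\frac1\delta\Bigr)
\le 1 + 5120v \enspace .
\]
Let $Q$ contain each instance of $Z$ independently with probability $3/4$, and set
$T_c = T_\omega(c|_{X'}) \cup Q$. The concept $c$ accepts $S$ if $c$ is consistent
with $S$ and
\[
c|_{X'} \in \cL_\omega(S|_{X'})\ ,\quad Q \seq \dom(S) \quad\mbox{and}\quad
|Z \sm \dom(S)| \ge 6000v \enspace .
\]

For the sample $c|_{T_c \cup E}$, the list fails with probability at most $\delta/8$.
The expected size of $Z \sm (Q \cup E)$ is at least $qz/4 \ge 12000v$. Hence the
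last condition fails with probability at most $e^{-1500v} \le \delta/8$.
This proves completeness.

For soundness, fix $S$ with $u = |Z \sm \dom(S)| \ge 6000v$. For each $\omega$,
at most $\Lambda 2^u$ concepts are consistent with $S$ and have their restriction
in the list. The event $Q \seq \dom(S)$ has probability $4^{-u}$. The sum of the
acceptance probabilities is thus at most $\Lambda 2^{-u} \le 2^{1-880v} \le \delta^2/64$.
Lemma~\ref{lem:tests} gives a teacher of cost at most $jd+z$.
\end{proof}

For small $\delta$, the following alternative is better. The teacher supplies
the instances on which a majority vote is likely to err. Since these instances
change the vote, we choose them by a fixed-point argument. The tail estimate
in the proof is the entropy argument for read-$k$ families from~\cite{GLSS2015}.

\begin{lemma} \label{lem:majority}
Let $Z = \{x : p_x \le 1/2\}$ and $k = 2\lceil\log(128d/\delta)\rceil$. Then
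$\RTN_{p,\delta}(C) \le |Z| + 64kd$.
\end{lemma}

\begin{proof}
Let $W \sim 1/(2k)$. The learner copies the labels in $S$ and assigns to each
$x \notin \dom(S)$ the more probable value of $h[S|_W](x)$, breaking ties in
favor of $0$. This rule is deterministic.

Fix $c$. For $\tau \in [0,1]^X$, let $T \sim \tau$ be independent of $E$ and $W$,
let $A = T \cup E$, and set
\[
\alpha_x(\tau) = \Pr\bigl[h[c|_{(A \cap W) \sm \{x\}}](x) \neq c(x)\bigr] \enspace .
\]
This is a polynomial in $\tau$. By Brouwer's theorem, there is a $\tau$ with
$\tau_x = 1$ on $Z$ and $\tau_x = \min\{1,8\alpha_x(\tau)\}$ elsewhere. Fix it and
write $\alpha_x = \alpha_x(\tau)$. Each instance lies in $A \cap W$ independently
with probability at least $1/(4k)$. Thus~(\ref{eq:prediction}) gives
$\sum_x\alpha_x \le 4kd$, and so $\Ex|T \sm Z| \le 32kd$.

The learner can err at $x$ only if $\tau_x < 1$, and hence $\alpha_x < 1/8$.
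It also needs the event $G_x$ that, given $A \sm \{x\}$, the prediction in the
definition of $\alpha_x$ is wrong with probability at least $1/2$ over $W$.
\begin{description}
\item[Claim:] $\Pr[G_x] \le (4\alpha_x)^k$.
\item[Proof of the Claim:]
Assume $\Pr[G_x] > 0$. Let $P$ be the product law of $A \sm \{x\}$, and let $P'$
be $P$ conditioned on $G_x$. Their relative entropy is
$\KL(P' \| P) = \log(1/\Pr[G_x])$. Expand it by the chain rule, and do the same
for the marginals $P'_W$ and $P_W$ on a fixed set $W$. By convexity, each term
of the second expansion is at most the corresponding term of the first. Hence
\[
\Ex_W \KL(P'_W \| P_W) \le \frac{1}{2k}\log\frac{1}{\Pr[G_x]} \enspace .
\]
The prediction depends only on $W$ and the coordinates in $W$. It is wrong with
probability $\alpha_x$ under $P$ and with probability at least $1/2$ under $P'$.
By the data processing inequality, the left-hand side is therefore at least
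$\frac12\log(1/\alpha_x) - 1 = \frac12\log(1/(4\alpha_x))$. The claim follows.
\end{description}
The error probability, averaged over $T$, is at most
$\sum_x 4\alpha_x 2^{1-k} \le 32kd\,2^{-k} \le \delta/4$, where we used
$k \le 2^{k/2}$. By two applications of Markov's inequality, some $T$ has
$|T \sm Z| \le 64kd$ and error probability at most $\delta$. We take it as $T(c)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}, Parts 1 and 2]
For Part~1, let $j = \log^* d$. If at least $24t$ instances have $p_x \le 1/2$,
then $r \ge 2 = \ell_j$ in Lemma~\ref{lem:light}, and the cost is $O(b)$.
Otherwise Lemma~\ref{lem:heavy} gives $O(b/\delta)$, and Lemma~\ref{lem:majority}
gives $O(b + d\log(d/\delta))$. Both bounds follow since $b = O(d\log(d/\delta))$.

For Part~2, we may assume $n \ge 48t$, since otherwise the teacher supplies the
whole domain. Because $\rho \le 1/(2\ell_j)$, at least $\lceil n/2 \rceil$
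instances have $p_x \le 1/\ell_j$. The index $z$ in Lemma~\ref{lem:light} thus
satisfies $z \ge \min\{\lceil n/2 \rceil , 12t\ell_j\} \ge 24t$. So the lemma
applies, and the cost is $O(b)$.
\end{proof}

\section{Evaluation on the Powerset} \label{sec:powerset}

Let $P_n$ be the class of all functions on $n$ instances. For large $n$, its
saturating matching number lies between $0.22n-1$ and
$0.23n$~\cite{MSSZ2022,ST2025}, whereas
$\NCTD(P_n) = \lceil n/2 \rceil$~\cite{KSZ2019}. Uniform noise connects these values.

Let $H$ be the binary entropy function. For a number $0 \le p < 1$ and $q = 1-p$,
consider
\[
\Phi(u) = uq + uH(q) - H(uq) \qquad (0 \le u \le 1) \enspace .
\]
This function is strictly convex, vanishes at $0$, is negative for small $u>0$,
and has $\Phi(1) = q > 0$. Hence it has a unique zero $u_p$ in $(0,1)$, and it
increases on $[u_p,1]$.

\begin{theorem} \label{th:powerset}
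For fixed $0 \le p < 1$ and fixed $\delta$, we have
$\RTN_{p,\delta}(P_n) = (1-u_p+o(1))\,n$. Moreover, $1-u_0 = 0.227\ldots$
and $\lim_{p \to 1}(1-u_p) = 1/2$.
\end{theorem}

\begin{proof}
The proof follows the pattern of the channel coding theorem. Call a sample
\emph{$v$-typical} if the number $r$ of instances absent from it satisfies
$|r-qv| \le n^{2/3}$. If the teacher omits $v$ instances, the learner's sample
is $v$-typical with probability $1-o(1)$, uniformly in $v$.

For the upper bound, fix $0 < u < u_p$ and let $v = \lfloor un \rfloor$. Let $T_c$
be a uniform set of size $n-v$. The concept $c$ accepts the $v$-typical samples
that are consistent with $c$ and whose domain contains $T_c$. For a $v$-typical
sample with $r$ absent instances, the acceptance probabilities sum to
\[
2^r\binom{v}{r}\Big/\binom{n}{r} \le 2^{n\Phi(u)+o(n)} = o(1) \enspace .
\]
Thus Lemma~\ref{lem:tests} applies for large $n$, with $m = n-v$.

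For the lower bound, fix $u_p < u < 1$ and suppose that a robust pair has cost at
most $(1-u)n$. Then there is a $v \ge un$ such that the teacher omits exactly $v$
instances for at least $2^n/(n+1)$ concepts. For large $n$, each of these is
identified from a $v$-typical sample with probability at least $1/4$. Each such
sample has probability at most $2^{-vH(q)+o(n)}$ and identifies only one concept.
There are at most $2^{n-qv+nH(qv/n)+o(n)}$ samples that are $v$-typical. Hence
\[
\frac{2^n}{4(n+1)} \le 2^{n-n\Phi(v/n)+o(n)} \le 2^{n-n\Phi(u)+o(n)} \enspace ,
\]
which is false for large $n$.

Finally, $u_0 = 0.772\ldots$ solves $u = H(u)$. For $q \to 0$ and fixed $u > 0$,
we have $\Phi(u)/q \to u(1+\log u)$, which changes sign at $u = 1/2$.
\end{proof}

\section{A Final Look at the Robust Teaching Number} \label{sec:final-look}

Table~\ref{table:summary} lists the worst-case costs that are now known.

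\begin{table}[hbt]
\begin{center}
\begin{tabular}{|l||c|c|c|}
\hline
additions & lower bound & upper bound & reference \\
\hline
\hline
none & $d$ & $d$ & \cite{ST2023,ST2025} \\
\hline
known $p$, $\rho \le (\delta/d)^{33d}$ & $d$ & $d+1$ & this paper \\
\hline
known $p$, $\rho \le 1/(2\ell_j)$, $j$ fixed & $d$ & $O(d)$ & this paper \\
\hline
known $p$, arbitrary & $d$ & $O(d\log^* d)$ & this paper \\
\hline
adversarial & $\Omega(d^2)$ & $O(d^2)$ & \cite{HS2026,BCIM2026,HWLW2017} \\
\hline
\end{tabular}
\caption{Worst-case teaching cost over finite classes of VC-dimension $d$ and over
the indicated additions, for a fixed error probability $\delta$.}
\label{table:summary}
\end{center}
\end{table}

For every sufficiently large $d$, Theorem~1 of~\cite{HS2026} provides a finite
class with VC-dimension $d$ and no-clash teaching dimension $\Omega(d^2)$.
Together with Theorem~\ref{th:main} and Section~\ref{sec:first-look}, this shows
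how much the knowledge of the rates is worth.

\begin{corollary}
Fix $\delta$. For every sufficiently large $d$, there is a class of VC-dimension $d$
such that each noise vector $p$ admits a $(p,\delta)$-robust pair of cost
$O(d\log^* d)$, while a pair that is $(p,\delta)$-robust for all $p$ has
cost $\Omega(d^2)$.
\end{corollary}

Our bounds concern the number of examples only, and we make no claim about running
time. The teachers use checksums, so robustness against random additions does not
exclude coding agreements between teacher and learner.

\paragraph{Open Problems.}
We do not know whether the factor $\log^* d$ can be removed, even for $p = 1/2$.
We also do not know whether, for fixed $\delta$, a single teacher of cost $o(d^2)$
can serve all constant noise vectors at once.

\end{document}
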